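\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bt}{\tilde b}

\title{An Area Law for Regret Trade-offs over All Starting Times}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the game of predicting a binary sequence, the optimal trade-offs between the regrets to the two constant experts are known when regret is counted from the first round. They are due to Cover for a fixed stopping time, and to Andoni and Panigrahy for discounted payoffs. We ask for the optimal trade-offs when the count may begin at {\em any} round.

For $T$ rounds the answer depends on a single number. Up to an additive $2$ in each regret, a region of regret pairs can be guaranteed if and only if its {\em area} is at least $2T$, whatever its shape. In particular, the minimax regret over all intervals lies between $\sqrt{2T}-1$ and $\sqrt{2T}$, and the trade-off between the two experts is the hyperbola $R_1R_2=2T$.

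We also solve the discounted problem in steady state. Its optimal curves are the solutions of the Hermite equation that fit inside a quadrant, and the optimal regret for window size $n$ is about $1.105\sqrt n$. Finally, we find the least $c$, about $2.601$, for which one can have regret $c\sqrt m+O(1)$ over the last $m$ rounds for all $m$ at once.
\end{abstract}

\section{Introduction}

A player bets on a sequence of bits $b_1,b_2,\ldots\in\{\pm1\}$. Before round $t$ she chooses a bet $\bt_t\in[-1,1]$ as a function of the earlier bits, and she then earns $b_t\bt_t$. She is compared with two experts, the first of whom always bets $+1$ and the second $-1$. Her two regrets in round $t$ form the vector
\[
b_t\,r(\bt_t),\qquad\text{where } r(\beta)=(1-\beta,\,-1-\beta).
\]

For regret summed from the first round, this game is well understood. Cover \cite{cover} described all guarantees that are possible at a fixed time $T$, and the best regret is $\sqrt{2T/\pi}+O(1)$. Andoni and Panigrahy \cite{AP} discounted the past at rate $\rho=1-1/n$, to model attention to a window of about $n$ rounds. They showed that the optimal payoff curves solve the Hermite equation. In both settings it is cheap to favor one expert: the regret to that expert falls like a Gaussian tail as the regret to the other grows.

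Now think of the player as running a fund. These guarantees protect a client who has been in the fund since the first day. They say little to a client who joins later, because the strategy may give back winnings that were made before she arrived. For example, the bounded strategy of \cite{AP} keeps betting $+1$ for $\Theta(n)$ rounds after a long rise turns into a fall. A client who enters at the peak suffers discounted regret $\Theta(n)$. This leads to our question:
\begin{quote}
{\em Exactly which trade-offs between the two regrets can be guaranteed for all starting times at once?}
\end{quote}

The largest regret over all intervals is known as adaptive regret \cite{HS}, and its order of magnitude is $\sqrt T$. To our knowledge neither its optimal constant nor the set of feasible trade-offs has been determined. One might expect a complicated answer, since the dynamic program now has two free boundaries. We show that it also has a conservation law, which decides feasibility without solving the program.

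\subsection{Statement of Results}

Maxima, positive parts and inequalities of vectors are taken coordinatewise. We allow stakes $w_1,\ldots,w_T\in(0,1]$ that are known in advance. The plain game has $w_t=1$, and discounting with a fixed stopping time has $w_t=\rho^{T-t}$. The worst regrets over all starting times are
\[
Q_t=\max_{0\le s\le t}\ \sum_{s<i\le t}w_ib_i\,r(\bt_i)\ \in\ \R_+^2 ,
\]
where $\R_+=[0,\infty)$. The two coordinates may come from different starting times.

A {\em region} is a nonempty compact set $K\subset\R_+^2$ such that $0\le q'\le q\in K$ implies $q'\in K$. It need not be convex. We write $|K|$ for its area. Its {\em ends} $R_1,R_2$ are the largest values of the two coordinates on $K$. The region is {\em feasible} if some strategy ensures $Q_T\in K$ on every sequence.

\begin{theorem}[Main]\label{thm:area}
Let $V=\sum_{t\le T}w_t^2$, and let $K$ be a region with ends $R_1,R_2$. If $|K|\ge2V$, then $K$ is feasible. Conversely, if $K$ is feasible, then
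\[
|K|+2(R_1+R_2)\ge 2V .
\]
If $K$ is feasible and convex, then in fact $|K|+R_1+R_2\ge2V$, and some strategy keeps $Q_t\in K$ for all $t\le T$, even when the $b_t$ range over $[-1,1]$.
\end{theorem}

The correction $2(R_1+R_2)$ is less than the area gained by allowing each regret to grow by $2$. Thus, to this accuracy, any two regions of the same area are equally hard to guarantee. Taking $K$ to be a rectangle gives the following.

\begin{corollary}\label{cor:box}
Consider $T$ rounds with unit stakes. Regrets at most $R_1$ and $R_2$ on every interval are achievable if $R_1R_2\ge2T$, and only if $(R_1+1)(R_2+1)\ge2T+1$. In particular, the minimax regret over all intervals lies in
\[
\big[\sqrt{2T}-1,\ \sqrt{2T}\,\big].
\]
\end{corollary}

Other shapes need no further work. The best bound on the sum of the two coordinates of $Q_t$ is $2\sqrt T+O(1)$, and the best bound on its Euclidean norm is $\sqrt{8T/\pi}+O(1)$.

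\paragraph{Two general experts.}
Suppose that two experts have payoffs $g_{1,t},g_{2,t}\in[0,1]$. As in \cite{AP}, put $b_t=g_{1,t}-g_{2,t}$ and follow the first expert with probability $(1+\bt_t)/2$. The expected regrets in round $t$ are $\frac12b_tr(\bt_t)$. Hence the minimax adaptive regret with two experts lies between $\sqrt{T/2}-\frac12$ and $\sqrt{T/2}$.

\paragraph{Time-independent strategies.}
Next let $\rho=1-1/n$ with $n\ge2$, and suppose that the game never stops. We call $(R_1,R_2)$ {\em feasible in steady state} if some strategy ensures
\[
\sum_{s<i\le t}\rho^{t-i}b_i\,r(\bt_i)\le(R_1,R_2)\qquad\text{for all }0\le s\le t .
\]
The problem of \cite{AP} imposes this only for $s=0$. We call $(r_1,r_2)$ a {\em Hermite pair} if there are $c>0$ and reals $z_-<z_+$ such that
\begin{equation}\label{eq:pair}
c\int_{z_-}^{z_+}e^{z^2}dz=1,\qquad r_1=ce^{z_+^2}\ge2z_+,\qquad r_2=ce^{z_-^2}\ge-2z_- .
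\end{equation}
Let $D(z)=e^{-z^2}\int_0^ze^{v^2}dv$, and let $z_*\approx0.5524$ be the least positive root of $4zD(z)=1$.

\begin{theorem}\label{thm:steady}
For each fixed Hermite pair, $(r_1\sqrt n+O(1),\,r_2\sqrt n+O(1))$ is feasible in steady state, by an explicit time-independent strategy. Conversely, if $(R_1,R_2)$ is feasible in steady state and $R_1,R_2\le M\sqrt n$, then some Hermite pair satisfies $r_i\sqrt n\le R_i+O_M(1)$ for $i=1,2$. The optimal value of $\max(R_1,R_2)$ is $2z_*\sqrt n+O(1)$.
\end{theorem}

Without its two inequalities, \eqref{eq:pair} describes the curves of \cite{AP}. So these inequalities account for the entire cost of protecting late clients. The leading terms of the optimal regrets compare as follows.

\begin{center}
\begin{tabular}{lcc}
\hline
 & from the first round \cite{cover,AP} & from every round\\
\hline
fixed time $T$ & $0.798\sqrt T$ & $\sqrt{2T}$\\
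discounted, fixed time $T\gg n$ & $0.564\sqrt n$ & $\sqrt n$\\
discounted, steady state & $0.924\sqrt n$ & $1.105\sqrt n$\\
\hline
\end{tabular}
\end{center}

\paragraph{Multiple scales.}
Return to the plain game. A client who joins $m$ rounds before the end may ask for a bound of order $\sqrt m$. Let $\varphi$ be the standard normal density, and define
\[
\lambda(z)=\frac{\varphi(z)}{\int_0^z\varphi(v)\,dv},\qquad c_*=\min_{z>0}\big(2z+\lambda(z)\big)\approx2.601 .
\]

\begin{theorem}\label{thm:scales}
There is a constant $B$ such that, for every $T$, some strategy has regret at most $c_*\sqrt m+B$ over the last $m$ rounds, for all $m\le T$ simultaneously. For any $c<c_*$ and any $B$, the bound $c\sqrt m+B$ is impossible once $T$ is large.
\end{theorem}

\paragraph{Sliding windows.}
Lastly, one can replace discounting by a literal window, and bound the regret on all intervals of length at most $n$ in an endless game. Here our answer is partial. It is sharp when one expert is strongly favored, but we do not determine the constant for equal regrets.

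\begin{theorem}\label{thm:sliding}
For a sliding window of length $n$, the minimax regret is at least $\sqrt{10n/3}-O(1)$ and at most $2\sqrt n$. If the regret to the second expert must be at most $R_2$, where $R_2\to\infty$ and $R_2=o(\sqrt n)$, then the optimal regret to the first is $(2+o(1))n/R_2$.
\end{theorem}

The last two theorems are proved in Appendices \ref{app:scales} and \ref{app:sliding}.

\subsection{Related Work}

Exact results for regret counted from the first round begin with \cite{cover}. Koolen \cite{koolen} found the Pareto frontier for two experts at a fixed time, and Harvey, Liaw, Perkins and Randhawa \cite{HLPR} found the optimal regret when the stopping time is unknown. Exact solutions are also known for a few more experts; see \cite{GPS,CD}. Even-Dar, Kearns, Mansour and Wortman \cite{EKMW} proved that the regrets to the best and to the average expert have product $\Omega(T)$ for a restricted class of algorithms. They, and later \cite{KP}, showed that general algorithms do much better. By Corollary \ref{cor:box}, a product bound holds for every algorithm once all starting times count.

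Regret on intervals is studied in \cite{HS,CGLS,DGS,JOWW,PP}, and its relation to discounted regret in \cite{YYZ1,YYZ2}. Most of these works treat more general problems, and they do not identify optimal constants. For the mix loss, the optimal adaptive regret was found in \cite{AKCV}. For the quantity in Corollary \ref{cor:box}, the best earlier bounds that we know are Cover's lower bound of about $0.798\sqrt T$ and the upper bound $2\sqrt T$ from projected gradient descent \cite{zinkevich}.

Our one-round step is Cover's, and inequality \eqref{eq:rec} and its passage to the Hermite equation are from \cite{AP}. The recursion for $Q_t$ is Page's cumulative sum \cite{page}. The link between games and motion by curvature comes from Spencer \cite{spencer} and Kohn and Serfaty \cite{KS}. The idea of tracking area comes from the classical fact that a closed plane curve moving by curvature loses area at a constant rate \cite{GH}. After reflection in the two axes, our recursion formally approximates the anisotropic flow of zero-temperature Ising droplets, whose lifetime is likewise proportional to their area \cite{LST}. We use no results about these flows, and prove the area law directly in the discrete game.

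\section{The Area Law for a Fixed Stopping Time}\label{sec:area}

In this section we prove Theorem \ref{thm:area}. The state of the game obeys
\begin{equation}\label{eq:state}
Q_0=0,\qquad Q_t=\big(Q_{t-1}+w_tb_t\,r(\bt_t)\big)_+ .
\end{equation}
To absorb the positive part, we extend a region $K$ to the set $\bar K=\{q\in\R^2:q_+\in K\}$. If $K$ has ends $R_1,R_2$, let $C=\{q\in\R^2:q\le(R_1,R_2)\}$. Since $K$ contains $(R_1,0)$ and $(0,R_2)$, we have
\begin{equation}\label{eq:corner}
\bar K\subset C,\qquad \bar K\setminus\R_+^2=C\setminus\R_+^2 .
\end{equation}

We also use the coordinates
\[
x=\frac{q_1-q_2}2,\qquad y=-\frac{q_1+q_2}2 .
\]
Without the positive part in \eqref{eq:state}, they would be the height of the sequence and the player's payoff. Note that $dq_1dq_2=2\,dx\,dy$. For $f:\R\to\R$ we write $[f]=\{q:y\ge f(x)\}$. The points below $(x,y)$, in the order on $q$, are those of the form $(x+d,y+d')$ with $d'\ge|d|$. Hence $[f]$ is downward closed exactly when $f$ is $1$-Lipschitz.

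A {\em curve with ends} $R_1,R_2\ge0$ is a $1$-Lipschitz function $f$ such that
\begin{equation}\label{eq:ends}
f(x)=x-R_1\ \text{ for }x\ge R_1/2,\qquad f(x)=-x-R_2\ \text{ for }x\le-R_2/2 .
\end{equation}

\begin{claim}\label{clm:curve}
The relation $\bar K=[f]$ is a bijection between regions and curves with the same ends. The region is convex if and only if the curve is.
\end{claim}
\begin{proof}
Given $K$, the set $\bar K$ is nonempty, closed, downward closed and contained in $C$. So it equals $[f]$ for a $1$-Lipschitz $f$. For $x\ge R_1/2$, the point $(R_1,R_1-2x)$ lies in $\bar K$ and on the boundary of $C$, which gives $f(x)=x-R_1$. The other end is symmetric.

Given $f$, the Lipschitz condition and \eqref{eq:ends} show that $[f]\subset C$, and $[f]$ contains $(R_1,0)$ and $(0,R_2)$. So $K=[f]\cap\R_+^2$ is a region with these ends. Outside the quadrant, both $[f]$ and $\bar K$ agree with $C$, and therefore $[f]=\bar K$.

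If $K$ is convex then so is $\bar K$, because $q\mapsto q_+$ is convex in each coordinate. The converse holds because $K=\bar K\cap\R_+^2$.
\end{proof}

The next claim is Cover's step. Let $S_wf(x)=\frac12\big(f(x+w)+f(x-w)\big)$, and let $S=S_1$.

\begin{claim}\label{clm:step}
Let $f$ be $1$-Lipschitz. There is $\beta\in[-1,1]$ with both points $q\pm w\,r(\beta)$ in $[f]$ if and only if $q\in[S_wf]$. In that case $\beta=\big(f(x+w)-f(x-w)\big)/(2w)$ works.
\end{claim}
\begin{proof}
The two conditions read $y\pm w\beta\ge f(x\pm w)$. Their average is $y\ge S_wf(x)$, and for the stated $\beta$ each of them is equivalent to the average.
\end{proof}

Thus, if $K$ has curve $f$, the states from which the player can force a move into $K$ at stake $w$ form the set
\[
K'=[S_wf]\cap\R_+^2 .
\]
We now compute how much area this step removes.

\begin{lemma}\label{lem:area}
We have $|K|-|K'|\le2w^2$. If $K'$ is nonempty, it is a region with ends $R_i'\le R_i$, and
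\[
|K|-|K'|\ \ge\ 2w^2-2w\,(R_1-R_1'+R_2-R_2').
\]
If $K$ is convex, the factor $2w$ can be replaced by $w$.
\end{lemma}
\begin{proof}
Let $L=[S_wf]$. By \eqref{eq:ends}, $S_wf-f$ has compact support, and for large $a$,
\[
\int_{-a}^a(S_wf-f)=\frac12\left(\int_a^{a+w}f-\int_{a-w}^af\right)+\frac12\left(\int_{-a-w}^{-a}f-\int_{-a}^{-a+w}f\right)=w^2 .
\]
In the original coordinates this says that $\int_{\R^2}(\mathbf 1_{\bar K}-\mathbf 1_L)\,dq=2w^2$.

Every point of $L$ is the midpoint of two points of $\bar K$, so $L\subset C$. In particular, a nonempty $K'$ is a region with $R_i'\le R_i$. Splitting the integral between the quadrant and its complement, and using \eqref{eq:corner}, we get
\[
|K|-|K'|=2w^2-|E|,\qquad\text{where }E=(C\setminus L)\setminus\R_+^2 .
\]
This proves the first assertion.

Now let $K'$ be nonempty. Then $L$ contains $(R_1',0)$. It also contains $(R_1,-2w)$, since the bet $\beta=1$ takes that point to $(R_1,0)$ or $(R_1,-4w)$. As $L$ is downward closed, the part of $E$ with $q_2<0$ lies in the rectangle $[R_1',R_1]\times[-2w,0]$. Its area is therefore at most $2w(R_1-R_1')$. If $K$ is convex then so is $L$. In that case $L$ contains the diagonal of the rectangle that joins the two points, together with the half below it. The part of $E$ with $q_1<0$ is bounded in the same way.
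\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:area}]
Put $K_T=K$. Let $K_{t-1}=K_t'$, computed with stake $w_t$, and let $K_{t-1}$ be empty if $K_t$ is. By backward induction, $K_t$ is the set of states at time $t$ from which $Q_T\in K$ can be forced. Every region contains the origin, so $K$ is feasible if and only if $K_0$ is nonempty.

Suppose that $|K|\ge2V$. Lemma \ref{lem:area} gives $|K_t|\ge2\sum_{i\le t}w_i^2>0$ for $t\ge1$. The ends of $K_1$ thus have product at least $2w_1^2$, and hence sum at least $2w_1$. From the origin, the bet $\beta$ leads to $(w_1(1-\beta),0)$ or $(0,w_1(1+\beta))$. For a suitable $\beta\in[-1,1]$ both points are in $K_1$, so $K$ is feasible.

Suppose conversely that $K$ is feasible, so that every $K_t$ is a region. We sum the second inequality of Lemma \ref{lem:area} over $t$. The changes in the ends are nonnegative and telescope, and $w_t\le1$. This gives $|K|\ge2V-2(R_1+R_2)$.

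Finally, if $f$ is convex then $S_wf$ is convex and $S_wf\ge f$. So for a feasible convex $K$, all the $K_t$ are convex and contained in $K$, and the sharper bound applies at each step. The bet of Claim \ref{clm:step} keeps $Q_t\in K_t$. It does so for every $b_t\in[-1,1]$, because $\bar K_t$ contains the segment between the two extreme outcomes.
\end{proof}

\begin{remark}
For a rectangle and unit stakes, the strategy takes polynomially many arithmetic operations. The curve of each $K_t$ is piecewise linear. Its breakpoints lie in $[-R_2/2,R_1/2]$, and in at most $2(T+1)$ residue classes modulo $1$, since each step adds at most two classes.
\end{remark}

\section{Time-Independent Algorithms for Every Starting Time}\label{sec:steady}

In this section we prove Theorem \ref{thm:steady}. The worst discounted regrets over all starting times now obey $Q_t=(\rho Q_{t-1}+b_tr(\bt_t))_+$. We first show that the problem is to satisfy the inequality of \cite{AP} together with the boundary condition \eqref{eq:ends}.

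\begin{lemma}\label{lem:rec}
If a curve $f$ with ends $R_1,R_2$ satisfies
\begin{equation}\label{eq:rec}
\rho f(x)\ge(Sf)(\rho x)\qquad\text{for all }x,
\end{equation}
then $(R_1,R_2)$ is feasible in steady state. Conversely, if $(R_1,R_2)$ is feasible in steady state, then some convex curve with ends at most $R_1,R_2$ satisfies \eqref{eq:rec}. When $R_1=R_2$, its two ends can be taken equal.
\end{lemma}
\begin{proof}
Condition \eqref{eq:rec} says that $\rho\,[f]\subset[Sf]$. Suppose it holds. Let $x$ be half the difference of the coordinates of the current state, and bet $\frac12(f(\rho x+1)-f(\rho x-1))$. By Claims \ref{clm:curve} and \ref{clm:step}, the state never leaves the region of $f$.

Conversely, fix a strategy that achieves $(R_1,R_2)$. Let $K$ be the smallest convex region containing all the states that it can reach, and let $f$ be the curve of $K$. By Claim \ref{clm:step}, $\rho q\in[Sf]$ for each reachable $q$. The set $[Sf]$ is closed, convex and downward closed, so it contains $\rho\bar K$. If $R_1=R_2$, we also put into $K$ the reachable states with their coordinates exchanged. Then $f$ is even, and the same argument applies.
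\end{proof}

To pass to a differential inequality, write $U_f(x)=xf'(x)-f(x)$. Differentiating $f(sx)/s$ in $s$ gives
\begin{equation}\label{eq:U}
\rho f(x)-f(\rho x)=\rho\int_\rho^1U_f(sx)\,\frac{ds}{s^2}.
\end{equation}
The right side is $1/n$ times a weighted average of $U_f$ between $\rho x$ and $x$. In this notation the Hermite equation is $g''=2U_g$.

\begin{lemma}\label{lem:achieve}
For each Hermite pair there is a constant $B$ such that, for all $n\ge2$, some curve with ends $r_i\sqrt n+B$ satisfies \eqref{eq:rec}.
\end{lemma}
\begin{proof}
Let $g$ be the convex $C^1$ function with $g'(z_-)=-1$, with $g''=2ce^{z^2}$ on $(z_-,z_+)$, and with $g''=0$ elsewhere. We choose its additive constant so that $U_g=ce^{z^2}$ on $[z_-,z_+]$, which is possible since $U_g'=zg''$. By \eqref{eq:pair}, $g(z)=z-r_1$ for $z\ge z_+$, and $g(z)=-z-r_2$ for $z\le z_-$. The inequalities in \eqref{eq:pair} therefore make $g$ a curve with ends $r_1,r_2$. Moreover, $U_g$ is positive and Lipschitz, and $g''\le2U_g$.

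Put $f(x)=\sqrt n\,g(x/\sqrt n)-B$, which is a curve with the required ends. Then $f''\le\frac2n(U_f-B)$, and the Lipschitz constant of $U_f$ does not depend on $n$ or $B$. If $f$ is linear on $[\rho x-1,\rho x+1]$, then \eqref{eq:rec} follows from \eqref{eq:U} and $U_f>0$. Otherwise $x=O(\sqrt n)$, so $x-\rho x=O(1)$, and
\[
(Sf)(\rho x)-f(\rho x)\le\frac{U_f(\rho x)-B+O(1)}n,\qquad
\rho f(x)-f(\rho x)\ge\frac{U_f(\rho x)-O(1)}n .
\]
A large enough $B$ gives \eqref{eq:rec}.
\end{proof}

We turn to the converse. We make no smoothness assumption on the optimal curve, and smooth it by convolution.

\begin{lemma}\label{lem:smooth}
Let $f$ be a convex curve with ends $R_1,R_2\le M\sqrt n$ that satisfies \eqref{eq:rec}. Then there is a convex $C^2$ curve $g$ with $g''\le2U_g$ and with ends $(R_i+B)/\sqrt n$, where $B\ge2$ depends only on $M$.
\end{lemma}
\begin{proof}
The conjugate $f^*(p)=\sup_x(px-f(x))$ is convex on $[-1,1]$. It is at least $-f(0)\ge0$, and it equals $R_1$ and $R_2$ at $p=1$ and $p=-1$. Since $U_f=f^*(f')$ almost everywhere, we have $0\le U_f\le M\sqrt n$.

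Let $F$ be the convolution of $f$ with the density $(1-|v|)_+$. Then $F$ is convex and $C^2$, with $|F-f|\le1$ and $F''=2(Sf-f)$. By \eqref{eq:rec} and \eqref{eq:U},
\[
F''(x)\le\frac2n\sup\{U_f(x'):x'\text{ between }x\text{ and }x/\rho\}\le\frac{2M}{\sqrt n}.
\]
Also $F'(x'-1)\le f'(x')\le F'(x'+1)$. Suppose that $|x|\le M\sqrt n+1$ and that $x'$ is as in the supremum. Then $x'-x=O_M(1)$, and so $f'(x')-F'(x)=O_M(n^{-1/2})$. It follows that $U_f(x')=U_F(x)+O_M(1)$. For all other $x$ we have $F''(x)=0$ and $U_F(x)\ge0$. Thus $F''\le\frac2n(U_F+B)$ everywhere, for a suitable $B\ge2$.

Finally, $F=f$ outside $[-R_2/2-1,\,R_1/2+1]$, so $F-B$ is a curve with ends $R_i+B$. We take $g(z)=(F(z\sqrt n)-B)/\sqrt n$.
\end{proof}

The next lemma turns the inequality into an equality while keeping the boundary condition.

\begin{lemma}\label{lem:hermite}
If $g$ is a convex $C^2$ curve with ends $r_1,r_2>0$ and $g''\le2U_g$, then $(r_1,r_2)$ is a Hermite pair.
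\end{lemma}
\begin{proof}
Let $\psi_0=g^*$ on $[-1,1]$. This function is continuous and convex, with $\psi_0(1)=r_1$ and $\psi_0(-1)=r_2$. Testing the supremum at $r_1/2$ and at $-r_2/2$ gives
\begin{equation}\label{eq:psi}
\psi_0(p)\ge\tfrac12\max\{r_1(1+p),\,r_2(1-p)\}>0 .
\end{equation}
If $g'(z)=p<p'=g'(z')$, the hypothesis gives $p'-p\le2(z'-z)\max_{[p,p']}\psi_0$. Hence $\psi_0''\ge1/(2\psi_0)$ as measures.

Define $\psi_{k+1}$ by $\psi_{k+1}''=1/(2\psi_k)$, with the same values at $\pm1$. By induction, $\psi_{k+1}-\psi_k$ is concave and vanishes at $\pm1$, so it is nonnegative. The $\psi_k$ are at most $\max(r_1,r_2)$, and for $k\ge1$ their second derivatives are uniformly bounded. So they converge uniformly to a $C^2$ function $\psi\ge\psi_0$ with the same boundary values and with $\psi''=1/(2\psi)$.

Put $z=\psi'(p)$ and $z_\pm=\psi'(\pm1)$. The derivative of $z^2-\ln\psi$ is zero, so $\psi=ce^{z^2}$ for some $c>0$. Integrating $dp=2\psi\,dz$ gives $c\int_{z_-}^{z_+}e^{z^2}dz=1$. The function $\psi$ also satisfies \eqref{eq:psi}, with equality at $p=\pm1$. Therefore $z_+\le r_1/2$ and $z_-\ge-r_2/2$.
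\end{proof}

Lemmas \ref{lem:rec}--\ref{lem:hermite} prove the first two assertions of Theorem \ref{thm:steady}. For the last one, Lemma \ref{lem:rec} lets us take $r_1=r_2=r$. Then $z_+=-z_-=z>0$, and \eqref{eq:pair} becomes
\[
r=\frac1{2D(z)}\ge2z .
\]
If $z\ge z_*$, then $r\ge2z_*$. On $[0,z_*]$ we have $D'=1-2zD>0$, so $z\le z_*$ also gives $r\ge1/(2D(z_*))=2z_*$. The choice $z=z_*$ attains this value, and the theorem follows.

\begin{thebibliography}{99}

\bibitem{AKCV} Adamskiy, D., Koolen, W.M., Chernov, A., Vovk, V.: A closer look at adaptive regret. Journal of Machine Learning Research 17 (2016)

\bibitem{AP} Andoni, A., Panigrahy, R.: A differential equations approach to optimizing regret trade-offs. arXiv:1305.1359 (2013)

\bibitem{CD} Calder, J., Drenska, N.: The finite-horizon five-expert prediction problem. arXiv:2609.38035 (2026)

\bibitem{CGLS} Cesa-Bianchi, N., Gaillard, P., Lugosi, G., Stoltz, G.: Mirror descent meets fixed share (and feels no regret). NIPS (2012)

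\bibitem{CMS} Cesa-Bianchi, N., Mansour, Y., Stoltz, G.: Improved second-order bounds for prediction with expert advice. Machine Learning 66 (2007)

\bibitem{cover} Cover, T.: Behavior of sequential predictors of binary sequences. Transactions of the Fourth Prague Conference on Information Theory, Statistical Decision Functions, Random Processes (1965)

\bibitem{DGS} Daniely, A., Gonen, A., Shalev-Shwartz, S.: Strongly adaptive online learning. ICML (2015)

\bibitem{EKMW} Even-Dar, E., Kearns, M., Mansour, Y., Wortman, J.: Regret to the best vs.\ regret to the average. Machine Learning 72 (2008)

\bibitem{GH} Gage, M., Hamilton, R.S.: The heat equation shrinking convex plane curves. J. Differential Geometry 23 (1986)

\bibitem{GPS} Gravin, N., Peres, Y., Sivan, B.: Towards optimal algorithms for prediction with expert advice. SODA (2016)

\bibitem{HLPR} Harvey, N.J.A., Liaw, C., Perkins, E., Randhawa, S.: Optimal anytime regret for two experts. FOCS (2020)

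\bibitem{HS} Hazan, E., Seshadhri, C.: Efficient learning algorithms for changing environments. ICML (2009)

\bibitem{JOWW} Jun, K.-S., Orabona, F., Wright, S., Willett, R.: Improved strongly adaptive online learning using coin betting. AISTATS (2017)

\bibitem{KP} Kapralov, M., Panigrahy, R.: Prediction strategies without loss. NIPS (2011)

\bibitem{KS} Kohn, R., Serfaty, S.: A deterministic-control-based approach to motion by curvature. Comm. Pure Appl. Math. 59 (2006)

\bibitem{koolen} Koolen, W.M.: The Pareto regret frontier. NIPS (2013)

\bibitem{LST} Lacoin, H., Simenhaus, F., Toninelli, F.L.: Zero-temperature 2D stochastic Ising model and anisotropic curve-shortening flow. J. Eur. Math. Soc. 16 (2014)

\bibitem{page} Page, E.S.: Continuous inspection schemes. Biometrika 41 (1954)

\bibitem{PP} Panigrahy, R., Popat, P.: Optimal amortized regret in every interval. UAI (2014)

\bibitem{spencer} Spencer, J.: Balancing games. J. Combinatorial Theory B 23 (1977)

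\bibitem{YYZ2} Yang, S., Yang, W., Zhang, L.: Strongly adaptive online learning achieves uniform discounted regret. arXiv:2610.39292 (2026)

\bibitem{YYZ1} Yang, W., Yang, S., Zhang, L.: Discounted online convex optimization: Uniform regret across a continuous interval. arXiv:2505.19491 (2025)

\bibitem{zinkevich} Zinkevich, M.: Online convex programming and generalized infinitesimal gradient ascent. ICML (2003)

\end{thebibliography}

\appendix

\section{Optimal Regret for All Window Lengths}\label{app:scales}

In this section we prove Theorem \ref{thm:scales}. Both directions use one family of functions. Let $G_m(x)=\E|x+\sqrt m\,Z|$, where $Z$ is standard normal. Then
\[
\partial_mG_m=\tfrac12G_m''=\varphi(x/\sqrt m)/\sqrt m .
\]
The fourth derivative in $x$ and the second derivative in $m$ are $O(m^{-3/2})$, uniformly in $x$. By Taylor's theorem, $\|G_m-SG_{m-1}\|_\infty=O(m^{-3/2})$. This norm is also finite for $m=1$.

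Fix $z>0$, let $a=1/(2\int_0^z\varphi)>1$, and define
\[
\phi_m(x)=\begin{cases}aG_m(x),&|x|\le z\sqrt m,\\ |x|+\lambda(z)\sqrt m,&|x|\ge z\sqrt m.\end{cases}
\]
For $m>0$ the values and slopes match at the junctions, and $\phi_0(x)=|x|$. So each $\phi_m$ is convex and $1$-Lipschitz. Put $\epsilon_m=a\|G_m-SG_{m-1}\|_\infty$, which is summable. We have $\phi_m''\le aG_m''$ as measures. We also have $\partial_m\phi_m\ge a\,\partial_mG_m$, because $\lambda(z)=2a\varphi(z)$. Hence
\begin{equation}\label{eq:super}
S\phi_{m-1}-\phi_m=(S\phi_{m-1}-\phi_{m-1})-(\phi_m-\phi_{m-1})\le a(SG_{m-1}-G_m)\le\epsilon_m .
\end{equation}

\begin{proof}[Proof of the upper bound in Theorem \ref{thm:scales}]
Choose $z$ with $2z+\lambda(z)=c_*$, and let $R(m)=c_*\sqrt m+\sum_{k\le m}\epsilon_k$. The function $f_m=\phi_m-c_*\sqrt m$ is a curve whose two ends are $2z\sqrt m$. At time $t$, with $m=T-t$ rounds left, we use the state
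\[
q=R(m)+\max_{0\le s\le t}\Big(\sum_{s<i\le t}b_ir(\bt_i)-R(T-s)\Big),
\]
where scalars are added to both coordinates. Initially $q=0$. A round replaces $q$ by $(q-d+b\,r(\bt))_+$, where $d=R(m)-R(m-1)$.

Subtracting $d$ from both coordinates raises $y$ by $d$, and \eqref{eq:super} says that $f_m+d\ge Sf_{m-1}$. So by Claims \ref{clm:curve} and \ref{clm:step}, the player can keep $q$ in the region of $f_m$. For $m=0$ this region is $\{0\}$. Thus the regret after any time $s$ is at most $R(T-s)$.
\end{proof}

For the lower bound we use a lemma that also applies to sliding windows. The {\em mirror} of a strategy is obtained by negating all bits and bets, which exchanges the two regrets. For $m\ge0$, let $\mathcal A_m$ be a nonempty family of $m$-round strategies that is closed under mirroring. Assume that each member of $\mathcal A_{m+1}$ continues, after either first bit, as a member of $\mathcal A_m$. For $A\in\mathcal A_m$, let $\alpha_i(A)\ge0$ be its worst-case total regret to expert $i$. Let $v_m$ and $u_m$ be the infimum and supremum of $\alpha_1$ on $\mathcal A_m$; by mirroring, they are also those of $\alpha_2$. Define
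\[
h_m(x)=\inf_{A\in\mathcal A_m}\max\{\alpha_1(A)+x,\ \alpha_2(A)-x\}.
\]

\begin{lemma}\label{lem:family}
We have $h_0(x)=|x|$ and $h_{m+1}\ge Sh_m$. Moreover, $h_m(x)=|x|+v_m$ whenever $2|x|\ge u_m-v_m$.
\end{lemma}
\begin{proof}
The first assertion is clear. Let $A\in\mathcal A_{m+1}$ open with the bet $\beta$, and continue as $A_b$ after the bit $b$. Then
\[
\alpha_1(A)\ge b-\beta b+\alpha_1(A_b),\qquad \alpha_2(A)\ge-b-\beta b+\alpha_2(A_b).
\]
So the maximum for $A$ at $x$ is at least $h_m(x+b)-\beta b$. Averaging over $b=\pm1$ gives the second assertion. If $2x\ge u_m-v_m$, the first entry of the maximum is the larger one for every $A\in\mathcal A_m$. Negative $x$ is symmetric.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{thm:scales}]
Suppose that $c\sqrt m+B$ is achievable for infinitely many $T$. Let $\mathcal A_m$ consist of the last $m$ rounds of these strategies and of their mirrors, after every possible history. Then $u_m\le c\sqrt m+B$. Let $\theta=\liminf v_m/\sqrt m\in[0,c]$. Take any $z>z'>(c-\theta)/2$, and define $\phi_m$ using $z$.

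For large $m$, Lemma \ref{lem:family} gives $h_m(x)=|x|+v_m$ on $|x|\ge z'\sqrt m$. Since $\phi_m$ is $1$-Lipschitz, the infimum of $h_m-\phi_m$ is finite and may be taken over $|x|\le z'\sqrt m$. For large $m$, on this range we have
\[
\phi_m-S\phi_{m-1}=a(G_m-SG_{m-1})\le\epsilon_m .
\]
Together with $h_m\ge Sh_{m-1}$, this gives $\inf(h_m-\phi_m)\ge\inf(h_{m-1}-\phi_{m-1})-\epsilon_m$. The errors are summable, so $h_m\ge\phi_m-O(1)$.

Evaluating at large $x$, we get $v_m\ge\lambda(z)\sqrt m-O(1)$. Hence $2z+\theta\ge2z+\lambda(z)\ge c_*$. Letting $z$ decrease to $(c-\theta)/2$ shows that $c\ge c_*$.
\end{proof}

\section{Sliding Windows}\label{app:sliding}

\begin{proof}[Proof of Theorem \ref{thm:sliding}]
The upper bound $2\sqrt n$ is the usual one for gradient descent \cite{zinkevich}. Let $\bt_{t+1}$ be the projection of $\bt_t+\eta b_t$ onto $[-1,1]$. For $e=\pm1$ we have $2\eta(e-\bt_t)b_t\le(e-\bt_t)^2-(e-\bt_{t+1})^2+\eta^2$. So the regret on a window is at most $2/\eta+\eta n/2$, and we take $\eta=2/\sqrt n$.

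For the lower bound, fix a strategy with regret at most $R$ on every window. Let $\mathcal A_m$ consist of the next $m$ rounds of this strategy or its mirror, after every possible history. A worst case for $m$ rounds can be followed by a worst case for $n-m$ rounds, so $u_m+v_{n-m}\le R$. Let $j$ maximize $u_j-v_j$ over $0\le j\le n$, and put $\ell=\lfloor(u_j-v_j)/2\rfloor+1$ and $N=2\ell+1$. Then
\begin{equation}\label{eq:split}
R\ge2\ell-2+v_j+v_{n-j}.
\end{equation}

Let $k_m(x)=h_m(x)-(x^2+m)/N$. By Lemma \ref{lem:family}, we have $k_{m+1}\ge Sk_m$, and $k_m(\pm(\ell+1))=k_m(\pm\ell)$ for $m\le n$. Therefore $k_m(\ell)\ge\E k_0(X_m)$ for $m\le n$. Here $X$ is the simple random walk on $\{-\ell,\ldots,\ell\}$ that starts at $\ell$ and stays in place when it tries to leave.

The uniform distribution is stationary for this walk; let $X'$ be a stationary copy. The absolute value of either walk moves by the maps $Y\mapsto\min(Y+1,\ell)$ and $Y\mapsto|Y-1|$, with equal probability. Applying the same map to both preserves the inequality $|X_m|\ge|X_m'|-1$. The function $k_0(x)=|x|-x^2/N$ is increasing and $1$-Lipschitz in $|x|\le\ell$, and its mean under the uniform distribution is $2\ell(\ell+1)/(3N)\ge\ell/3$. So $k_m(\ell)\ge\ell/3-1$. Since $h_m(\ell)=\ell+v_m$, this gives
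\[
v_m\ge\frac mN-\frac\ell6-O(1).
\]
Substituting into \eqref{eq:split}, we obtain $R\ge\frac56N+\frac nN-O(1)\ge\sqrt{10n/3}-O(1)$.

It remains to treat unequal regrets. The lower bound is Corollary \ref{cor:box} with $T=n$. For the upper bound we use a shifted form of the multiplicative update of \cite{CMS}. Write $p=(1+\bt)/2$, so that the two regrets in a round are $2(e-p)b$ for $e=1$ and $e=0$. For small $\eta,\delta>0$, replace $p$ after each round by the projection of $p+\eta b(p+\delta)$ onto $[0,1]$.

The function $W_e(p)=p-(e+\delta)\ln(p+\delta)$ is convex with its minimum at $e$, so the projection does not increase it. In one round it therefore grows by at most
\[
\eta b(p+\delta)-(e+\delta)\ln(1+\eta b)=-\eta(e-p)b+(e+\delta)\big(\eta^2/2+O(\eta^3)\big).
\]
On $[0,1]$, the oscillation of $W_1$ is at most $2\ln(1+1/\delta)$, and that of $W_0$ is at most $1$. So the regrets to the first and second expert on a window are at most
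\[
\frac{4\ln(1+1/\delta)}\eta+\big(1+\delta+O(\eta)\big)\eta n
\qquad\text{and}\qquad
\frac2\eta+O(\delta\eta n).
\]
Let $\xi=R_2^2/n$, which tends to $0$, and take $\delta=\xi^2$ and $\eta=2(1+\sqrt\xi)/R_2$. The first bound is $(2+o(1))n/R_2$. The second is $R_2(1-\sqrt\xi+O(\xi))$, which is eventually at most $R_2$.
\end{proof}

\end{document}
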